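\RequirePackage{amsmath}
\documentclass[11pt]{llncs}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\cS}{\mathcal{S}}

\title{The Lawler--Moore Algorithm for Total Weighted Completion Time Is Conditionally Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We consider $Pm||\sum w_jC_j$, the problem of scheduling $n$ jobs on a fixed number $m$ of identical machines so as to minimize their total weighted completion time. The textbook algorithm of Lawler and Moore from 1969 solves it in $O(P^{m-1}n)$ time, where $P$ is the total processing time. Recent algorithms are faster when the processing times or the weights are small, and for several related problems the factor $n$ has been removed altogether. We give evidence that here this factor is necessary. For any fixed $m\ge2$ and $\varepsilon>0$, an $\widetilde O(P^{m-1}n^{1-\varepsilon})$ time algorithm\footnote{The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $P$ and in the largest weight.} would decide the satisfiability of branching programs with $v$ variables and size $\lambda$, and so also of CNF formulas of unbounded width, in $2^{(1-\delta)v}\lambda^{O(1)}$ time for some $\delta>0$. An $\widetilde O(P^{4/3-\varepsilon})$ time algorithm for two machines would have the same consequence. Our hard instances have weights polynomial in $P$, with an exponent that depends on $m$ and $\varepsilon$.
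\end{abstract}

\section{Introduction}

An unfinished order ties up storage space and capital until it leaves the factory. If job $j$ costs $w_j$ for each time unit that it spends in the system, and it leaves at time $C_j$, then the overall bill is the \emph{total weighted completion time} $\sum w_jC_j$. This is among the oldest objectives in scheduling theory. On one machine it is minimized by sorting~\cite{Smith}, while on two machines it is already NP-hard to minimize~\cite{BCS}.

In the $Pm||\sum w_jC_j$ problem, the input consists of $n$ jobs, where job $j$ has a positive integer \emph{processing time} $p_j$ and a positive integer \emph{weight} $w_j$. A \emph{schedule} distributes the jobs among $m$ identical machines, $m$ being a constant, and orders the jobs of each machine. The \emph{completion time} $C_j$ is the sum of $p_j$ and the processing times of the jobs ahead of $j$ on its machine. We seek the minimum of $\sum w_jC_j$ over all schedules. Write $P=\sum_jp_j$, $p_{\max}=\max_jp_j$, and $w_{\max}=\max_jw_j$.

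The standard exact algorithm is the dynamic program of Lawler and Moore~\cite{LM}. It keeps a table indexed by the loads of $m-1$ machines, and updates the entire table once per job, which takes $O(P^{m-1}\cdot n)$ time. For several other problems, such repeated passes over the table have turned out to be avoidable. \textsc{Subset Sum} can be solved in time nearly linear in the size of its table~\cite{Bringmann}, and the same holds for minimizing the total processing time of tardy jobs~\cite{FW}. Hermelin, Koana, and Shabtay~\cite{HKS} brought this goal to $Pm||\sum w_jC_j$. Their algorithm runs in $\widetilde O(P^{m-1}+w_{\max}^{m+1}p_{\max}^{4m+1})$ time, which is $\widetilde O(P^{m-1})$ if all numbers are small. It is natural to ask whether the factor $n$ can be removed, or at least reduced, on all inputs. In particular, can the two machine problem be solved in $\widetilde O(P)$ time?

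\subsection{Our results}

We answer both questions negatively, assuming that exhaustive search is essentially optimal for a very general satisfiability problem. A \emph{branching program} is a directed acyclic graph with a start node, in which each sink accepts or rejects, and each other node queries a Boolean variable and has one outgoing edge per answer. It is \emph{satisfiable} if some assignment leads from the start node to an accepting sink.

\medskip\noindent
\textbf{BP-SAT Hypothesis.} \emph{There is no $\delta>0$ such that the satisfiability of branching programs with $v$ variables and $\lambda$ nodes can be decided in $2^{(1-\delta)v}\lambda^{O(1)}$ time.}
\medskip

Hypotheses of this kind were introduced into fine-grained complexity by Abboud \emph{et al.}~\cite{AHVW}. A CNF formula is a branching program of linear size, so the BP-SAT Hypothesis follows from the corresponding hypothesis for CNF formulas of unbounded width~\cite{Cygan}. It should be distinguished from the Strong Exponential Time Hypothesis (SETH), which concerns formulas of fixed width, and whose refutation was recently announced~\cite{OpenAI}. The case of unbounded width remains open; see~\cite{CMZ,MIT}. Our main result is the following.

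\begin{theorem}\label{thm:main}
Assume the BP-SAT Hypothesis, and fix $m\ge2$ and $\varepsilon>0$. Then $Pm||\sum w_jC_j$ can be solved neither in $\widetilde O(P^{m-1}\cdot n^{1-\varepsilon})$ time nor in $\widetilde O(P^{m-1-\varepsilon}\cdot n^{O(1)})$ time.
\end{theorem}

Thus, neither exponent in the Lawler--Moore bound can be lowered. We derive Theorem~\ref{thm:main} from a finer statement. On instances with $n\le P^\alpha$ the dynamic program runs in $O(P^{m-1+\alpha})$ time, and we show that this exponent is optimal for an entire range of $\alpha$. Let $\alpha_2=1/3$, and let $\alpha_m=1/4$ for $m\ge3$.

\begin{theorem}\label{thm:range}
Assume the BP-SAT Hypothesis, and fix $m\ge2$, $0<\alpha\le\alpha_m$, and $\varepsilon>0$. There is a constant $c$ such that $Pm||\sum w_jC_j$ cannot be solved in $\widetilde O(P^{m-1+\alpha-\varepsilon})$ time, even on instances with $n\le P^{\alpha}$ and $w_{\max}\le P^c$.
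\end{theorem}

\begin{corollary}
Assuming the BP-SAT Hypothesis, $P2||\sum w_jC_j$ cannot be solved in $\widetilde O(P^{4/3-\varepsilon})$ time for any $\varepsilon>0$.
\end{corollary}

Exchanging $p_j$ with $w_j$ for every job, and reversing the order on each machine, preserves the objective value (see~\cite{BHKS,GW}). Hence all three statements also hold with the roles of processing times and weights exchanged.

To prove Theorem~\ref{thm:range} we must encode about $P^{m-1}n$ truth assignments. A few long jobs store most of the variables in the digits of the machine loads. The remaining variables are given by the choice of one among nearly $n$ groups of short jobs, and the chosen group evaluates the branching program. There are two obstacles. First, a short job cannot change the leading digits of a load, and yet its group has to read them. We read them through the objective function, in which the load is multiplied by the weight of the job (Section~\ref{sec:read}). Second, only one group may be active. The usual way to enforce this is to reserve a block of digits as a counter, but that multiplies $P$ by $n$ and cancels the gain. Our counter instead shares its digits with the stored assignment (Section~\ref{sec:counter}).

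\subsection{Related work}

Following~\cite{HKS}, Bringmann, Hermelin, Koana, and Shabtay~\cite{BHKS} solved $Pm||\sum w_jC_j$ in $O(\min\{p_{\max},w_{\max}\}^{2m-2}\cdot n)$ time. This beats the Lawler--Moore bound when $p_{\max}$ or $w_{\max}$ is $o(\sqrt P)$.

On the hardness side, Jansen and Kahler~\cite{JK} excluded $2^{o(n)}P^{1-\varepsilon}$ time for two machines, building on the lower bound for \textsc{Subset Sum}~\cite{ABHS1}. The work closest to ours is that of Bringmann, D\"urr, and W\k{e}grzycki~\cite{BDW}, who excluded $2^{o(n)}P^{m-1-\varepsilon}$ time for every $m\ge 2$. Both results assume SETH. They concern the size of the table, and are consistent with an $\widetilde O(P^{m-1})$ time algorithm. The second half of Theorem~\ref{thm:main} recovers them, for polynomial dependence on $n$, from the BP-SAT Hypothesis. Abboud \emph{et al.}~\cite{ABHS2} proved conditional lower bounds of $(n\cdot p_{\max})^{1-o(1)}$ for several scheduling problems with due dates or release dates. We are not aware of an earlier lower bound for $Pm||\sum w_jC_j$ that exceeds $P^{m-1}$.

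Two of our ingredients have predecessors. The weights that force equal loads and spread each group of long jobs evenly (Lemma~\ref{lem:outer}) follow the approach of~\cite{BDW}. The threefold recursion in Section~\ref{sec:proc} is modeled on Carstensen's construction of parametric shortest path instances with many breakpoints~\cite{Carstensen}, see also~\cite{GR,MS}. It cancels the unknown content of a register in the manner of Ben-Or and Cleve~\cite{BC}.

\section{Preliminaries}\label{sec:prelim}

The \emph{efficiency} of job $j$ is $w_j/p_j$, and the \emph{load} of a machine is the total processing time of its jobs.

\begin{lemma}[\textbf{Smith's rule}~\cite{Smith}]\label{lem:smith}
In some optimal schedule, every machine processes its jobs by non-increasing efficiency.
\end{lemma}

Fix $m\ge2$. Let $g=1$ if $m=2$, and $g=2$ otherwise, so that $\alpha_m=1/(g+2)$. The reduction depends on two integer constants $q$ and $r$ with
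\[
4\le q\le r/(g+2),\qquad\text{and we set}\qquad \kappa=(m-1)r+q-3 .
\]
Hidden constants may depend on $m$, $q$, and $r$. The input is a branching program with $v$ variables and $\lambda\ge2$ nodes. Let $V$ be the smallest power of two with
\[
V\ge\max\{2^{v/\kappa},\,\lambda^{c_0}\},
\]
where $c_0$ is a large constant. We write $O^*(\cdot)$ to hide factors polynomial in $\lambda$ and $\log V$. Only finitely many such factors occur, none depending on $c_0$, and we choose $c_0$ so that each of them is less than $V$.

Let $B=8mV$ and $U=V^3$, and define the \emph{place values} $u_a=UB^a$ for $0\le a<r$. A \emph{digit array} $s$ consists of non-negative integers $s_{\ell,a}$, for $1\le\ell\le m$ and $0\le a<r$, such that $\sum_\ell s_{\ell,a}=(m-1)(V-1)$ for each $a$. We write
\[
S_{\ell,a}=\sum_{a'\le a}s_{\ell,a'}u_{a'},\qquad S_\ell=S_{\ell,r-1},\qquad S=(S_1,\ldots,S_m),
\]
with $S_{\ell,-1}=0$. The sum $\sum_\ell S_\ell$ is the same for all digit arrays. As every digit is less than $mV$, we have
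\begin{equation}\label{eq:guard}
0\le S_{\ell,a-1}<u_a/4 .
\end{equation}
Given coefficients $\varphi_0,\ldots,\varphi_{r-1}\ge0$, define the non-negative function
\[
F(s)=\sum_{a=0}^{r-1}\varphi_a\sum_{\ell=1}^m\big(S_{\ell,a}^2-S_{\ell,a-1}^2\big).
\]
A vector is \emph{zero-sum} if its entries add up to zero. We let $\xi=(-1,1,0,\ldots,0)\in\mathbb Z^m$.

\section{Reading the Machine Loads}\label{sec:read}

In this section we reduce satisfiability to the intermediate problem defined below. One should think of $S$ as the loads created by the long jobs. Apart from the term $F(s)$, the objective depends on $S$ only linearly.

\begin{definition}
A \emph{selection instance} consists of integers $\varphi_0,\ldots,\varphi_{r-1}\ge0$, an integer $L$, and \emph{items} $1,\ldots,N$. Item $j$ has a \emph{class} $t_j\in\{1,\ldots,L\}$, integers $d_j$ and $c_j$, and a zero-sum vector $\omega_j\in\mathbb Z^m$. A \emph{selection} is a set $X$ of items $j_1<\cdots<j_L$ with $t_{j_k}=k$ for all $k$ and $\sum_kd_{j_k}=0$. Writing $\zeta_k=d_{j_1}+\cdots+d_{j_k}$, its \emph{value} under a digit array $s$ is
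\[
\val(s,X)=F(s)+\sum_{k=1}^L\Big[c_{j_k}+\ip{\omega_{j_k}}{S+\zeta_{k-1}\xi}\Big].
\]
\end{definition}

\begin{lemma}\label{lem:selection}
In $O(V^r)$ time one can construct a selection instance, together with one of its selections, such that $\min_{s,X}\val(s,X)=0$ if and only if the branching program is satisfiable. The instance has $L=O(\lambda)$, $N=O^*(V^{q-1})$, and $|d_j|=O^*(V^2)$ for all $j$, and all its numbers have absolute value $V^{O(1)}$.
\end{lemma}

\subsection{A procedure that reads one digit}\label{sec:proc}

We describe a nondeterministic procedure that guesses numbers in $\{0,\ldots,mV-1\}$ and makes payments, which may be negative. Each payment is an affine function of $S$. To discourage a wrong guess $x$ for $s_{\ell,a}$, we would like to charge
\begin{equation}\label{eq:charge}
(S_{\ell,a}-xu_a)^2-S_{\ell,a}^2\;=\;x^2u_a^2-2xu_aS_\ell+2xu_a\sum_{a'>a}s_{\ell,a'}u_{a'} .
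\end{equation}
The last term involves the more significant digits, which we read recursively. Remembering one guess for each level of the recursion would take too much memory, so all guesses are added into a single global register $z$, initially $0$. With a large integer $K$ to be fixed below, $\Read(\ell,a,\mu)$ performs the following steps.
\begin{enumerate}
\item For each $a'=a+1,\ldots,r-1$, call $\Read(\ell,a',-2K^au_au_{a'})$.
\item Guess $x$. Pay $K^a(x^2u_a^2-2xu_aS_\ell)$ and a \emph{toll} of $\mu zx$. Then add $x$ to $z$.
\item For each $a'=a+1,\ldots,r-1$, call $\Read(\ell,a',4K^au_au_{a'})$.
\item Guess $x'$. Pay $K^a(x'^2u_a^2-2x'u_aS_\ell)$. Then subtract $x'$ from $z$.
\item For each $a'=a+1,\ldots,r-1$, call $\Read(\ell,a',-2K^au_au_{a'})$.
\end{enumerate}
The recursion consists of $O(1)$ calls, whose order and arguments do not depend on the guesses. We refer to $a$ as the \emph{place} of the call, and say that the call is \emph{honest} if $x=x'=s_{\ell,a}$. The \emph{account} of a call is the sum of its two payments other than its toll, plus the tolls of the calls that it makes directly.

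\begin{lemma}\label{lem:account}
Suppose that all calls nested in a call $\Read(\ell,a,\mu)$ are honest. Then its account equals $-2K^a(S_{\ell,a}^2-S_{\ell,a-1}^2)$ if the call is honest, and exceeds this number by at least $K^a$ otherwise.
\end{lemma}

\begin{proof}
Let $z_0$ be the content of the register when the call begins. Every nested call restores the register, and pays its toll while the register holds the value that it had when that call began. Thus, the three direct calls of place $a'$ pay tolls of
\[
2K^au_au_{a'}s_{\ell,a'}\big[-z_0+2(z_0+x)-(z_0+x-x')\big]=2K^a(x+x')u_a\,s_{\ell,a'}u_{a'}
\]
in total. By~\eqref{eq:charge}, the account is therefore
\[
K^a\big[(S_{\ell,a}-xu_a)^2+(S_{\ell,a}-x'u_a)^2-2S_{\ell,a}^2\big].
\]
The integer $|S_{\ell,a}-xu_a|$ equals $S_{\ell,a-1}$ if $x=s_{\ell,a}$, and by~\eqref{eq:guard} it is strictly larger otherwise. The same holds for $x'$. \qed
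\end{proof}

\subsection{From branching programs to paths}

A \emph{layered graph} has vertex layers $0,\ldots,L$, with a single source in layer $0$ and a single sink in layer $L$. Edges lead from one layer to the next, and may be parallel. Each edge $e$ has a cost $b_e+\ip{\gamma_e}{S}$, where $b_e\in\mathbb Z$ and $\gamma_e\in\mathbb Z^m$ is zero-sum. By a \emph{path} we mean one from the source to the sink.

\begin{lemma}\label{lem:paths}
One can construct integers $\varphi_a\ge0$ and layered graphs $G_1,\ldots,G_I$, where $I=V^{q-3}$, with the following properties. They share a number $L\ge2$ of edge layers with $L=O(\lambda)$. Each has $O^*(V)$ vertices and $O^*(V^2)$ edges, and contains a path. All numbers have absolute value $V^{O(1)}$. For every digit array $s$ and every path in any $G_i$, the sum of $F(s)$ and the cost of the path is non-negative. It is zero for some $s$ and some path if and only if the branching program is satisfiable.
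\end{lemma}

\begin{proof}
Consider the $\log_2V$ lowest bits of each digit $s_{\ell,a}$ with $\ell<m$, and the $(q-3)\log_2V$ bits of $i-1$. These are $\kappa\log_2V\ge v$ bits, and we associate each variable with a different one. Every pair $(s,i)$ then describes an assignment. Every assignment is described by some pair, since any values $s_{1,a},\ldots,s_{m-1,a}<V$ can be completed by a non-negative $s_{m,a}$.

Number the nodes of the branching program topologically. For a fixed $i$, consider the following process, which maintains $z$ and a current node, initially the start node. It has $\lambda$ stages, and each stage calls $\Read(\ell,a,0)$ once for every pair $(\ell,a)$. If in stage $k$ the current node is $k$, and this node is not a sink, the process follows one of its edges. The value of the queried variable is taken either from $i$, or from the guess $x$ of the corresponding call $\Read(\ell,a,0)$ at the moment it is made. At the end the process pays $1$ if it has reached a rejecting sink.

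A run makes $L=O(\lambda)$ guesses in $L/2$ calls. Since the outermost calls pay no toll, its total payment is the sum of all accounts plus the final payment. Let $\varphi_a$ be $2K^a$ times the number of calls with first arguments $(\ell,a)$, a number that does not depend on $\ell$. If all calls are honest, then by Lemma~\ref{lem:account} the accounts add up to $-F(s)$, and the final payment vanishes exactly when $(s,i)$ describes a satisfying assignment.

Now consider any other run, and let $a$ be the largest place of a dishonest call. We compare each account with its value in the honest run. By Lemma~\ref{lem:account}, no account of place at least $a$ decreases, and one of them increases by at least $K^a$. In any run, an account of place $a'$ has absolute value at most $K^{a'}K_0$, where $K_0=V^{O(1)}$ does not depend on $K$. So the accounts of place less than $a$ decrease by at most $LK_0K^{a-1}$ altogether. Choosing $K=LK_0+1$, the total payment is strictly greater than $-F(s)$.

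Layer $t$ of $G_i$ consists of the possible pairs of register value and current node after $t$ guesses, with the last layer merged into one vertex. Since $|z|\le LmV$, there are $O^*(V)$ vertices. Each vertex other than the sink has one outgoing edge per guess, whose cost is the associated payment; the final payment is added to the last edge. These costs have the form $b+\gamma S_\ell$. As $S_1+\cdots+S_m$ is a known constant, multiplying all costs and all $\varphi_a$ by $m$ lets us rewrite them with integer zero-sum vectors. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:selection}}

The items are the edges of $G_1,\ldots,G_I$, sorted first by graph and then by layer. Number the vertices of each layer by integers in $\{0,\ldots,Y-1\}$, where $Y=O^*(V)$, so that the source and the sink have number $0$. An edge $e$ of $G_i$ from vertex $x$ of layer $t-1$ to vertex $y$ of layer $t$ has class $t$. With $[\cdot]$ denoting the indicator of a condition, define the integers
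\begin{align*}
\nu_e&=2(L-t)y-2(L-t+1)x, \qquad\qquad \zeta^*_e=\big(1+2LY(L-t+1)\big)x,\\
\pi_e&=(L-t)(y-x)^2+x^2+\tfrac12LY\nu_e^2+i\cdot\big([t=L]-[t=1]\big),
\end{align*}
and, for a large integer $H$, set
\[
d_e=y-x+LY\nu_e,\qquad \omega_e=\gamma_e+H\nu_e\xi,\qquad c_e=b_e-\zeta^*_e\ip{\gamma_e}{\xi}+2H\pi_e .
\]

Consider a selection. Say that its item of class $t$ is an edge from $x_t$ to $y_t$ in $G_{i_t}$, and index the quantities of this item by $t$. Note that $i_1\le\cdots\le i_L$. Let $z_t=\sum_{k\le t}(y_k-x_k)$, so that $\zeta_t=z_t+LY\sum_{k\le t}\nu_k$. Since $\zeta_L=0$ and $|z_L|<LY$, we get $z_L=0$ and $\sum_t\nu_t=0$. Using the latter and $\ip\xi\xi=2$,
\begin{equation}\label{eq:val}
\val(s,X)=F(s)+\sum_t\Big[b_t+\ip{\gamma_t}{S}+(\zeta_{t-1}-\zeta^*_t)\ip{\gamma_t}{\xi}\Big]+2H\sum_t\big[\nu_t\zeta_{t-1}+\pi_t\big].
\end{equation}

We claim that the last sum measures how far the selection is from being a path. As $\sum_t\nu_t=0$, we have $\sum_{k<t}\nu_k\nu_t=-\frac12\sum_t\nu_t^2$. Moreover, $\nu_t=2(L-t)(y_t-x_t)-2x_t$ and $\sum_t(L-t)(z_t^2-z_{t-1}^2)=\sum_tz_{t-1}^2$. Therefore,
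\begin{align*}
\sum_t\big[\nu_t\zeta_{t-1}+\pi_t\big]
&=i_L-i_1+\sum_t\big[\nu_tz_{t-1}+(L-t)(y_t-x_t)^2+x_t^2\big]\\
&=i_L-i_1+\sum_t\big[(L-t)(z_t^2-z_{t-1}^2)-2x_tz_{t-1}+x_t^2\big]\\
&=i_L-i_1+\sum_t(z_{t-1}-x_t)^2 .
\end{align*}
This is a non-negative integer. If it vanishes, then all edges lie in the same graph and $x_t=z_{t-1}$ for all $t$. Then $y_t=z_t=x_{t+1}$ for $t<L$, and so the edges form a path. The first sum in~\eqref{eq:val} has absolute value $V^{O(1)}$ independently of $H$. Hence, for a suitable $H=V^{O(1)}$, every selection that is not a path has positive value.

Conversely, along a path we have $z_t=y_t$, and $\sum_{k\le t}\nu_k$ telescopes to $2(L-t)y_t$. Thus $\zeta_L=0$, so the path is a selection, and $\zeta_{t-1}=\zeta_t^*$ for all $t$. By~\eqref{eq:val}, its value is $F(s)$ plus its cost. The lemma now follows from Lemma~\ref{lem:paths}, since $N=I\cdot O^*(V^2)$, $|d_e|\le3L^2Y^2$, and the construction takes $O^*(V^{q-1})$ time. \qed

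\section{The Scheduling Instance}

We next turn a selection instance into a set of jobs.

\begin{lemma}\label{lem:sched}
Given the output of Lemma~\ref{lem:selection}, one can construct in $O(V^r)$ time a $Pm||\sum w_jC_j$ instance with
\[
n\le V^q,\qquad V^r\le P\le V^{r+4},\qquad w_{\max}=V^{O(1)},
\]
from whose optimal value $\min_{s,X}\val(s,X)$ can be computed in $O(V^r)$ time.
\end{lemma}

Until Section~\ref{sec:combine} we allow rational processing times and weights.

\subsection{Processing times}

The jobs come in a sequence of \emph{rounds}. A round has $m$ jobs, one in each \emph{position} $h\in\{1,\ldots,m\}$. In a given schedule, a round is \emph{split} if its jobs are on different machines. It is \emph{at home} if the job in position $h$ is on machine $h$ for all $h$, and \emph{shifted} if that job is on machine $h+1$ for all $h$. Positions and machines are numbered cyclically. The sequence consists of a prefix, the \emph{middle} rounds, a suffix, and a final round. All rounds other than the middle ones are called \emph{outer}.

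\paragraph{Middle rounds.}
Fix distinct points $\rho_1,\ldots,\rho_m\in\mathbb Z^g$ with a common Euclidean norm $\varrho=O(1)$. For $m=2$ take $\pm1$. For $m\ge3$ take rational points on the unit circle and clear denominators. Let $Q=B^q$ and $\Gamma=UQ^g$. For $y\in\mathbb Z^g$ write $\widehat y=\sum_{i=1}^gy_iQ^{i-1}$, and observe that
\begin{equation}\label{eq:decode}
\text{if all $|y_i|<Q$ and $\widehat y\equiv0\pmod{Q^g}$, then $y=0$.}
\end{equation}
Let $\Delta=1+\max_j|d_j|$, $b_0=6\varrho^2mL$, and $T=2b_0L+1$.

There are $2N$ middle rounds. Middle round $2j-1$ is the \emph{item round} of $j$, and middle round $2j$ is the \emph{spacer round} of $j$. The \emph{tag} of the job in position $h$ is
\[
\Delta T^{h+1}+[h=1]\cdot(\Delta Tt_j+d_j)\quad\text{in the item round of $j$},\qquad \Delta T^{m+h+1}\quad\text{in a spacer round.}
\]
Let $\tau$ be the largest absolute value of a tag. Then $\tau=O^*(V^2)$, whereas $U=V^3$. The job in position $h$ of middle round $k$ has processing time
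\[
k\Gamma+U\widehat\rho_h+\text{(its tag)}.
\]
This differs from $k\Gamma$ by less than $\Gamma/2$, so jobs of later middle rounds are strictly longer.

Let $\delta_j\in\mathbb Z^m$ be the change in the machine loads when the item round of $j$ goes from being at home to being shifted. If its jobs have processing times $p_1,\ldots,p_m$, then entry $\ell$ of $\delta_j$ is $p_{\ell-1}-p_\ell$. Hence, for a vector $\delta^*$ that does not depend on $j$,
\begin{equation}\label{eq:delta}
\delta_j=\delta^*+(\Delta Tt_j+d_j)\,\xi
\qquad\text{and}\qquad
\ip{\delta_j}{\xi}=2p_1-p_2-p_m=A+\epsilon_j,
\end{equation}
where $A=U(2\widehat\rho_1-\widehat\rho_2-\widehat\rho_m)$ and $|\epsilon_j|\le4\tau$. The vector $2\rho_1-\rho_2-\rho_m$ has a positive inner product with $\rho_1$, so $A\neq0$ by~\eqref{eq:decode}. Negating all the points $\rho_h$ if necessary, we may assume $A\ge U$. In particular, $\ip{\delta_j}{\xi}>0$.

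Call a set $X$ of items \emph{admissible} if $|X|=L$, $\sum_{j\in X}t_j=L(L+1)/2$, and $\sum_{j\in X}d_j=0$. Every selection is admissible. Suppose that the item rounds of an admissible set $X$ are shifted and all other middle rounds are at home. By~\eqref{eq:delta}, the total processing time of the middle jobs on machine $\ell$ does not depend on $X$. We denote it by $\Lambda_\ell$.

\paragraph{Outer rounds.}
The processing time of an outer job is a large number $\Phi$ plus an \emph{offset}. Let $\eta=1/(2rm)$.
\begin{itemize}
\item The \emph{prefix} has phases $a=0,\ldots,r-1$. Phase $a$ contains, for each $0\le i<\log_2V$, exactly $m-1$ \emph{bit rounds} with offsets $(2^iu_a,0,\ldots,0)$. It ends with a \emph{probe round} with offsets $(\eta,2\eta,\ldots,m\eta)$.
\item The \emph{suffix} is a copy of the prefix in reverse order, in which the offsets of the bit rounds are negated.
\item In the \emph{final round}, the job in position $h$ has offset $-\Lambda_h-2rh\eta$.
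\end{itemize}
Let $R=O(\log V)$ be the number of outer rounds. Let $Z$ be the sum of the absolute values of all offsets and of the processing times of all middle jobs, rounded up. Set $\Phi=2mR^2Z$. The offsets cancel the middle jobs in total, so the average load is $R\Phi$.

In any schedule, the bit offsets of prefix phase $a$ on machine $\ell$ add up to $s_{\ell,a}u_a$ for some digit array $s$. We say that the prefix \emph{encodes} $s$. Likewise the suffix encodes a digit array $s'$, with associated numbers $S'_{\ell,a}$ and $S'_\ell$. Every digit array can be encoded with all rounds split. Indeed, distribute the powers $2^i$ of a phase from largest to smallest. When $2^i$ is due, the machines still need at least $2^i+(m-1)(2^i-1)>m(2^i-1)$ in total, so one of them needs at least $2^i$.

A schedule is \emph{orderly} if each machine processes its jobs in the order of their rounds. For a digit array $s$ and an admissible set $X$, an orderly schedule is \emph{canonical for $(s,X)$} if all bit rounds are split, both the prefix and the suffix encode $s$, the item rounds of $X$ are shifted, and all remaining rounds are at home. In such a schedule every load equals $R\Phi$. Fix a canonical schedule $\sigma_0$ for an arbitrary digit array $s^0$ and the selection $X^0$ supplied by Lemma~\ref{lem:selection}.

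\subsection{Levels of weights}

The weight of job $j$ will be $w_j=\sum_{i=0}^5M^iw_j^{(i)}$ for a large $M$. The \emph{level $i$ weights} $w_j^{(i)}$ may be negative, are zero unless specified, and do not depend on $M$. Let
\[
f_i(\sigma)=\sum_jw_j^{(i)}\big(C_j(\sigma)-C_j(\sigma_0)\big).
\]
We will define families of schedules $\cS_6\supseteq\cS_5\supseteq\cdots\supseteq\cS_1$, all containing $\sigma_0$, such that for $i=1,\ldots,5$,
\begin{equation}\label{eq:level}
f_i=0\ \text{ on }\cS_i\qquad\text{and}\qquad f_i\ge\eta^2\ \text{ on }\cS_{i+1}\setminus\cS_i .
\end{equation}
Let $\cS_6$ consist of all orderly schedules, let $\cS_5$ consist of those in which all loads are equal, and let $\cS_4$ consist of those in which, in addition, every outer round is split. Set $w_j^{(5)}=p_j$ for all jobs, and $w^{(4)}_j=R-2k$ for the jobs of the $k$th outer round. The latter is positive in the prefix, and negative in the suffix and the final round.

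\begin{lemma}\label{lem:outer}
Property~\eqref{eq:level} holds for $i=5$ and $i=4$.
\end{lemma}

\begin{proof}
The sum $\sum_jp_jC_j$ equals $\frac12\sum_jp_j^2$ plus half the sum of the squared loads. So $f_5$ is half the sum of the squared deviations of the loads from $R\Phi$. These deviations are multiples of $\eta$ and add up to zero, which settles $i=5$.

If all outer rounds are split, then the completion times in an outer round add up to the total processing time of that round and all earlier rounds. Hence $f_4=0$ on $\cS_4$.

Now let $\sigma\in\cS_5$. If an outer job is the $i$th outer job on its machine, call $i$ its \emph{rank}; its completion time is then within $Z$ of $i\Phi$. Let $n_{k,\ell}$ be the number of jobs from the first $k$ outer rounds on machine $\ell$. Since all loads equal $R\Phi$ and $Z<\Phi$, we have $n_{R,\ell}=R$. By summation by parts, the sum of the ranks weighted by $w^{(4)}$ equals
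\[
\sum_{k=1}^{R-1}\sum_{\ell=1}^mn_{k,\ell}(n_{k,\ell}+1)-Rm\binom{R+1}{2}.
\]
As $\sum_\ell n_{k,\ell}=mk$, this is minimized when $n_{k,\ell}=k$ for all $k$ and $\ell$, that is, when all outer rounds are split. Otherwise it is larger by at least $2$, and then $f_4(\sigma)\ge2\Phi-2mR^2Z=\Phi$. \qed
\end{proof}

From now on we name the machines of a schedule in $\cS_4$ so that the final round is at home. A function on a family of schedules is \emph{realized} by given weights if it differs from the weighted sum of completion times by a constant on that family.

\begin{lemma}\label{lem:probe}
In every schedule of $\cS_4$, all probe rounds are at home, and the middle jobs on machine $\ell$ have total processing time $\Lambda_\ell+S'_\ell-S_\ell$. Every linear function of $(s,s')$ is realized on $\cS_4$ by weights on the probe rounds.
\end{lemma}

\begin{proof}
Let $h_\ell$ be the sum of the positions of the $2r$ probe jobs on machine $\ell$. The load $R\Phi$ of this machine is an integer plus $\eta(h_\ell-2r\ell)$, and the last term has absolute value less than $1$. So $h_\ell=2r\ell$. This forces all probe jobs of position $1$ onto machine $1$, then all those of position $2$ onto machine $2$, and so on. The second claim follows by adding up the load.

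The job on machine $\ell$ of the prefix probe round of phase $a$ completes at a constant plus $S_{\ell,a}$. Its counterpart in the suffix completes at a constant plus $S'_{\ell,a}$, as is seen by counting backwards from $R\Phi$. Since $s_{\ell,a}=(S_{\ell,a}-S_{\ell,a-1})/u_a$, and likewise for $s'$, each digit is an affine function of these completion times. \qed
\end{proof}

\subsection{A counter that shares its digits}\label{sec:counter}

The terms $U\widehat\rho_h$ occupy the same digits as the $gq$ lowest places of $S$. The loads therefore do not reveal the sum of these terms. It can, however, be recovered by comparing $s$ with $s'$, and we use it to limit the number of middle jobs that leave their home machines. Once this number is small, the short tags suffice to control it exactly.

The \emph{census} of a machine lists, for each position $h$, the number of its item jobs and the number of its spacer jobs in position $h$. It also lists the sums of $t_j$ and of $d_j$ over the items $j$ whose item job in position $1$ is on the machine. Let $\cS_3$ consist of the schedules in $\cS_4$ in which every machine has the same census as in $\sigma_0$. Define $\chi_\ell\in\mathbb Z^g$ by
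\[
\chi_{\ell,i}=\sum_{a=0}^{q-1}\big(s'_{\ell,(i-1)q+a}-s_{\ell,(i-1)q+a}\big)B^a\qquad(1\le i\le g).
\]
By Lemma~\ref{lem:probe}, and since $s=s'$ in $\sigma_0$, we can put level $3$ weights on the probe rounds so that $f_3=-\sum_\ell\ip{\rho_\ell}{\chi_\ell}$ on $\cS_4$.

\begin{lemma}\label{lem:counter}
Property~\eqref{eq:level} holds for $i=3$.
\end{lemma}

\begin{proof}
Let $\sigma\in\cS_4$. Let $E_\ell$ be the sum of the tags on machine $\ell$ in $\sigma$, minus the same sum in $\sigma_0$. Define $\Theta_\ell\in\mathbb Z^g$ in the same way, with a middle job in position $h$ contributing $\rho_h$ instead of its tag. By Lemma~\ref{lem:probe},
\[
U\widehat\chi_\ell\;\equiv\;S'_\ell-S_\ell\;\equiv\;E_\ell+U\widehat\Theta_\ell\pmod\Gamma .
\]
In particular, $U$ divides $E_\ell$. We have $|\chi_{\ell,i}|\le Q/4$ as in~\eqref{eq:guard}, and $|\Theta_{\ell,i}|+|E_\ell|/U\le2mN(\varrho+1)\le Q/4$ because $N=O^*(V^{q-1})$. By~\eqref{eq:decode}, $\chi_\ell$ is obtained from $\Theta_\ell$ by adding $E_\ell/U$ to the first coordinate.

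Charge a middle job in position $h$ on machine $\ell$ the amount $\varrho^2-\ip{\rho_h}{\rho_\ell}$. This is zero if $\ell=h$, and an integer between $1$ and $2\varrho^2$ otherwise. If $\Pi(\sigma)$ denotes the total charge, then $\Pi(\sigma)-\Pi(\sigma_0)=-\sum_\ell\ip{\rho_\ell}{\Theta_\ell}$, and so
\[
f_3(\sigma)=\Pi(\sigma)-\Pi(\sigma_0)-\sum_\ell\rho_{\ell,1}E_\ell/U .
\]
Let $b$ be the number of middle jobs that $\sigma$ and $\sigma_0$ put on different machines. Exactly $mL$ jobs have a positive charge in $\sigma_0$. Hence $\Pi(\sigma)\ge b-mL$ and $\Pi(\sigma_0)\le2\varrho^2mL$. The last sum has absolute value at most $2\varrho b\tau/U\le b/2$. It follows that
\[
f_3(\sigma)\ge b/2-3\varrho^2mL=(b-b_0)/2 .
\]
Thus, if $b>b_0$ then the integer $f_3(\sigma)$ is at least $1$.

If $b\le b_0$, then $|E_\ell|\le b_0\tau<U$, and so $E_\ell=0$. By the definition of the tags, $E_\ell=y_0+\Delta\sum_{i=1}^{2m+1}y_iT^i$, where $y_0,\ldots,y_{2m+1}$ are the differences between the census entries of machine $\ell$ in $\sigma$ and in $\sigma_0$. Here $|y_0|\le b_0\Delta$, and $|y_i|\le b_0L<T/2$ for $i\ge1$. The highest non-zero term would outweigh all the others, so all $y_i$ vanish and $\sigma\in\cS_3$.

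Finally, if $\sigma\in\cS_3$ then all $E_\ell$ and $\Theta_\ell$ vanish, and so $f_3(\sigma)=0$. \qed
\end{proof}

Let $\cS_2$ consist of the schedules in $\cS_3$ in which all middle rounds are split, and set $w^{(2)}_j=1$ for all middle jobs. The analysis of this level is the classical one for unit weights~\cite{CMM}.

\begin{lemma}\label{lem:middle}
Property~\eqref{eq:level} holds for $i=2$, and $\cS_2$ is the family of canonical schedules.
\end{lemma}

\begin{proof}
In a schedule of $\cS_3$ each machine has $2N$ middle jobs. Call $i$ the \emph{multiplier} of a middle job if it is the $i$th last middle job on its machine. The completion times of the middle jobs add up to $2N$ times the total processing time of the prefix, plus the sum of processing time times multiplier over all middle jobs. Each multiplier $1,\ldots,2N$ occurs once per machine, and jobs of later rounds are strictly longer. So this integer sum is minimized exactly when, for all $k$, the jobs of middle round $k$ have multiplier $2N+1-k$. This happens exactly when all middle rounds are split, which proves~\eqref{eq:level}.

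Canonical schedules belong to $\cS_2$ by the definition of admissibility. Conversely, let $\sigma\in\cS_2$. By the census, all spacer rounds are at home, and an item job in position $h$ is on machine $h$ or $h+1$. If it is on machine $h+1$, then the job in position $h+1$ of the same round is not, and must be on machine $h+2$. Hence each item round is at home or shifted. The census of machine $2$ shows that the shifted items form an admissible set. The middle jobs on machine $\ell$ then have total processing time $\Lambda_\ell$, so $S=S'$ by Lemma~\ref{lem:probe}, and thus $s=s'$. \qed
\end{proof}

\subsection{Encoding the value of a selection}

Both remaining levels are obtained from the following lemma.

\begin{lemma}\label{lem:realize}
For any coefficients $\varphi_a$ defining $F$, any numbers $c'_j$, and any zero-sum vectors $\omega'_j$, the function
\[
F(s)+\sum_{j\in X}\Big[c'_j+\Big\langle\omega'_j,\;S+\sum_{i\in X,\,i<j}\delta_i\Big\rangle\Big]
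\]
can be realized on the canonical schedules. If the given data are integers of absolute value $V^{O(1)}$, then the weights are rationals of $O(\log V)$ bits, computable with $O(n^2)$ arithmetic operations.
\end{lemma}

\begin{proof}
Let $x_j=[j\in X]$. Both for the item round and for the spacer round of $j$, the vector of completion times, indexed by machines, is a constant vector plus $S+\sum_{i\le j}x_i\delta_i$. For the last probe round of the prefix it is a constant vector plus $S$. That round and the spacer rounds are always at home, and the vectors of two consecutive ones differ by a constant plus $x_j\delta_j$. As $\ip{\delta_j}{\xi}\ne0$, each $x_j$ is an affine function of the completion times of four fixed jobs. Together with Lemma~\ref{lem:probe}, this lets us realize any linear function of $(s,x)$. It therefore suffices to realize the given function up to such a term.

Give each prefix job with offset $y=2^iu_a$ the weight $2\varphi_ay$. If it belongs to the $k$th round and is on machine $\ell$, then it completes at $k\Phi+a\ell\eta+\Sigma$, where $\Sigma$ is the sum of the bit offsets on that machine up to and including its own. We have $2y\Sigma=\Sigma^2-(\Sigma-y)^2+y^2$. By telescoping, these jobs contribute $F(s)$, a constant, and the linear term $\sum_{\ell,a}2\varphi_aa\ell\eta u_as_{\ell,a}$.

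Give the jobs in the item round of $j$ weights $y=(y_1,\ldots,y_m)$, by position, such that $y_m=0$ and $y_{\ell-1}-y_\ell=\omega'_{j,\ell}$ for all $\ell$. This is possible because $\omega'_j$ is zero-sum. Indexed by machines, their weights form the vector $y+x_j\omega'_j$. Since $x_j^2=x_j$, the round contributes $x_j\ip{\omega'_j}{S+\sum_{i<j}x_i\delta_i}$ plus an affine function of $(s,x)$.

The coefficients of the linear correction are multiples of $\eta$ of absolute value $V^{O(1)}$, and each is a sum of $O(n)$ explicit terms. Each job takes part in the correction of $O(1)$ variables. This gives the stated bounds. \qed
\end{proof}

Let $\cS_1$ consist of the canonical schedules in which $X$ is a selection. Put $\theta_t=L+1-2t$. The level $1$ weights are those of Lemma~\ref{lem:realize} for
\[
\varphi_a=0,\qquad\omega'_j=\theta_{t_j}\xi,\qquad c'_j=At_j^2-\epsilon_j\sum_{t=t_j+1}^L\theta_t .
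\]

\begin{lemma}\label{lem:order}
Property~\eqref{eq:level} holds for $i=1$.
\end{lemma}

\begin{proof}
Let $X=\{j_1<\cdots<j_L\}$ be admissible, and write $t(k)=t_{j_k}$. Since $\sum_k\theta_{t(k)}=0$, the terms involving $S$ cancel. By~\eqref{eq:delta}, the realized function equals
\[
A\sum_k\Big[t(k)^2+(k-1)\theta_{t(k)}\Big]+\sum_k\epsilon_{j_k}\Big[\sum_{k'>k}\theta_{t(k')}-\sum_{t>t(k)}\theta_t\Big].
\]
As $\sum_kt(k)$ is fixed, the first part is a constant plus $A\sum_k(t(k)-k)^2$. The second part is an integer of absolute value at most $8L^3\tau<U\le A$, and it vanishes if $t(k)=k$ for all $k$. This last condition says precisely that $X$ is a selection. \qed
\end{proof}

For a selection, \eqref{eq:delta} gives $\sum_{k'<k}\delta_{j_{k'}}=\zeta_{k-1}\xi+\psi_k$, where $\psi_k=(k-1)\delta^*+\Delta T\binom k2\xi$. The level $0$ weights are those of Lemma~\ref{lem:realize} for the coefficients $\varphi_a$ of the selection instance, $\omega'_j=\omega_j$, and $c'_j=c_j-\ip{\omega_j}{\psi_{t_j}}$. Then
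\begin{equation}\label{eq:f0}
f_0(\sigma)=\val(s,X)-\val(s^0,X^0)\qquad\text{if $\sigma\in\cS_1$ is canonical for $(s,X)$.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:sched}}\label{sec:combine}

All processing times lie between $1$ and $V^{O(1)}$. All level weights, and hence all values $f_i(\sigma)$, have absolute value $V^{O(1)}$. Let $M$ be a sufficiently large constant power of $V$. Then every weight $w_j$ is positive.

We first check that jobs of earlier rounds have strictly larger efficiency. We have $w_j/p_j=M^5+\sum_{i\le4}M^iw_j^{(i)}/p_j$. The ratio $w_j^{(4)}/p_j$ is positive in the prefix, zero in the middle, and negative afterwards. It also decreases along the outer rounds, since for $k<k'$ and any offsets $y,y'$,
\[
(R-2k)(\Phi+y')-(R-2k')(\Phi+y)\ge2\Phi-2RZ>0 .
\]
Middle jobs have no weight at levels $4$ and $3$, and their ratio $w^{(2)}_j/p_j=1/p_j$ decreases from round to round. All these gaps are at least $V^{-O(1)}$, so the lower levels cannot reverse them. By Lemma~\ref{lem:smith}, some optimal schedule is orderly.

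The objective value of a schedule $\sigma$ exceeds that of $\sigma_0$ by $\sum_iM^if_i(\sigma)$. If $\sigma\in\cS_{i+1}\setminus\cS_i$ for some $i\ge1$, then by~\eqref{eq:level} this is at least $\eta^2M^i-M^{i-1}V^{O(1)}>0$. So the optimum is attained in $\cS_1$. Every pair of a digit array and a selection has a canonical schedule. By~\eqref{eq:f0}, the optimal value minus the value of $\sigma_0$ is therefore the integer
\[
\min_{s,X}\val(s,X)-\val(s^0,X^0).
\]

To make the instance integral, multiply all processing times by $1/\eta$, which multiplies this difference by the same integer. Let $P$ be the resulting total, and replace each $w_j$ by $\lceil4nPw_j\rceil$. The value of every schedule is multiplied by $4nP$ and then increased by at most $nP$. Hence the difference can still be recovered, by dividing by $4nP$ and rounding to the nearest integer.

It remains to bound the parameters. We have $n=2mN+mR=O^*(V^{q-1})$, and so $n\le V^q$. Since $N^2\Gamma\le UB^{(g+2)q}\le UB^r$, we have $Z=O(UB^r)=O(V^{r+3})$. Therefore $P=mR\Phi/\eta=O^*(V^{r+3})$, and so $P\le V^{r+4}$. Also $P\ge u_{r-1}\ge V^r$. The construction, and the evaluation of $\sigma_0$, take $O(n^2)$ operations on numbers of $O(\log V)$ bits. This is $O(V^r)$ time, as $2q<r$. \qed

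\section{The Lower Bounds}

\begin{proof}[of Theorem~\ref{thm:range}]
We may assume $\varepsilon<1$. Choose $r$ so large that $\alpha r\ge4$ and $\varepsilon r\ge4m+6$, and let $q=\lfloor\alpha r\rfloor$. Then $4\le q\le r/(g+2)$, as required in Section~\ref{sec:prelim}. Moreover,
\[
\kappa\ge(m-1+\alpha)r-4\qquad\text{and}\qquad\kappa\ge r+1 .
\]
Given a branching program, apply Lemmas~\ref{lem:selection} and~\ref{lem:sched}. The resulting instance has $n\le V^{\alpha r}\le P^\alpha$, and $w_{\max}\le P^c$ for a constant $c$ that depends only on $m$, $\alpha$, and $\varepsilon$. Its optimal value determines whether the branching program is satisfiable.

Suppose that such instances can be solved in $\widetilde O(P^{m-1+\alpha-\varepsilon})$ time. We have $P\le V^{r+4}$ and
\[
(r+4)(m-1+\alpha-\varepsilon)\le(m-1+\alpha)r-\varepsilon r+4m\le\kappa-2 .
\]
Including the $O(V^r)$ time of the reduction, we decide satisfiability in time
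\[
O(V^{\kappa-1})=O\big(2^{(1-1/\kappa)v}+\lambda^{c_0\kappa}\big),
\]
which contradicts the BP-SAT Hypothesis. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Again assume $\varepsilon<1$. If $n\le P^\alpha$ with $\alpha=\alpha_m$, then $P^{m-1}n^{1-\varepsilon}\le P^{m-1+\alpha-\alpha\varepsilon}$. For any constant $k\ge1$, if $n\le P^\alpha$ with $\alpha=\min\{\alpha_m,\varepsilon/k\}$, then $P^{m-1-\varepsilon}n^k\le P^{m-1}$. Theorem~\ref{thm:range} excludes both running times. \qed
\end{proof}

\section{Discussion}

We have shown that, under the BP-SAT Hypothesis, the running time of the Lawler--Moore algorithm for $Pm||\sum w_jC_j$ has optimal exponents in both $P$ and $n$. This separates the problem from makespan minimization, where all attainable load vectors can be listed in $\widetilde O(P^{m-1})$ time (see~\cite{HKS}). It also explains why the known speedups~\cite{BHKS,HKS} apply only to restricted inputs. The reduction is deterministic, so it rules out randomized algorithms as well if the hypothesis holds for them.

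Our instances leave three questions open. First, they have at most $P^{1/3}$ jobs. What is the optimal exponent in terms of $P$ alone? For two machines it lies, conditionally, between $4/3$ and $2$. Second, their weights are much larger than their processing times. Can two machines be handled in time nearly linear in $P+\sum_jw_j$? Third, they contain a few jobs whose processing time is close to $P$. Hence they do not tell us whether the exponent $2m-2$ of $p_{\max}$ in~\cite{BHKS} is optimal.

\begin{thebibliography}{99}

\bibitem{ABHS1} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms}, 18(1), 2022.

\bibitem{ABHS2} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. Scheduling lower bounds via AND Subset Sum. \emph{Journal of Computer and System Sciences}, 127, 2022.

\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In \emph{Proc.\ STOC}, 2016.

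\bibitem{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM Journal on Computing}, 21(1), 1992.

\bibitem{Bringmann} K.~Bringmann. A near-linear pseudopolynomial time algorithm for Subset Sum. In \emph{Proc.\ SODA}, 2017.

\bibitem{BDW} K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for Bin Packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{BHKS} K.~Bringmann, D.~Hermelin, T.~Koana, and D.~Shabtay. Generic swapping for Lawler-Moore speedups. arXiv:2604.13642, 2026.

\bibitem{BCS} J.~Bruno, E.~G. Coffman, Jr., and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM}, 17(7), 1974.

\bibitem{Carstensen} P.~J. Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

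\bibitem{CMZ} L.~Chen, Y.~Mao, and G.~Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.

\bibitem{CMM} R.~W. Conway, W.~L. Maxwell, and L.~W. Miller. \emph{Theory of Scheduling}. Addison-Wesley, 1967.

\bibitem{Cygan} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh, and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

\bibitem{FW} N.~Fischer and L.~Wennmann. Minimizing tardy processing time on a single machine in near-linear time. \emph{TheoretiCS}, 2025.

\bibitem{GR} K.~Gajjar and J.~Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{Proc.\ FOCS}, 2019.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. \emph{SIAM Journal on Discrete Mathematics}, 13(3), 2000.

\bibitem{HKS} D.~Hermelin, T.~Koana, and D.~Shabtay. Faster minimization of total weighted completion time on parallel machines. arXiv:2502.13631, 2025.

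\bibitem{JK} K.~Jansen and K.~Kahler. On the complexity of scheduling problems with a fixed number of parallel identical machines. arXiv:2202.07932, 2022.

\bibitem{LM} E.~L. Lawler and J.~M. Moore. A functional equation and its application to resource allocation and sequencing problems. \emph{Management Science}, 16(1), 1969.

\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{MS} K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63(2), 2001.

\bibitem{OpenAI} OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

\bibitem{Smith} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\end{thebibliography}

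\end{document}
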